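# A Short Potential Proof for Online Packet Scheduling with Deadlines and Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A router that sends one packet per round has to trade urgency against value, and it may learn the value of a packet only by sending it. For $2$-bounded instances with $K$ packet types, Genalti, Azize and Perchet (2026) gave a deterministic algorithm with $\theta_K$-regret $\widetilde{\mathcal O}(\sqrt{KT})$, where $\theta_K$ lies strictly below the golden ratio $\Phi$. We give a simpler, self-contained proof of this theorem, for the same algorithm and with explicit constants. The original analysis minimizes two linear programs over the epochs of the algorithm. We replace it with a one-term potential function, checked in one line for each of the algorithm's three moves. The same inequality gives the competitive ratio for known weights and the regret bound for unknown ones.

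## 1 Introduction

In *Online Packet Scheduling with Deadlines* (OPSD), weighted packets enter a buffer over time, one packet can leave in each round, and a packet is lost once its deadline has passed. The model comes from buffer management in Quality-of-Service networks (Hajek, 2001; Kesselman et al., 2004). An online algorithm is judged by its *competitive ratio* against the best offline schedule, OPT.

Genalti et al. (2026) introduced the learning variant $K$-OPSD, where each packet has one of $K$ types and the mean weights of the types must be estimated from bandit feedback. Their main theorem concerns *$2$-bounded* instances, in which no packet can wait more than one round. It combines a ratio $\theta_K<\Phi=\frac{1+\sqrt5}{2}$ with an additive loss of $\widetilde{\mathcal O}(\sqrt{KT})$. Their algorithm uses a threshold that changes over an epoch of up to $K$ rounds, and their analysis optimizes over all the weights of an epoch together. This suggests the following question:

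> *Can the ratio $\theta_K$ be verified one round at a time?*

We show that it can. It suffices to bound the algorithm's debt to OPT by a suitable fraction of the best expiring packet.

**Motivating Example.** For $K=3$ we have $\theta_3=\frac32$, and the hard instance has weights $1,2,5$. Suppose the algorithm sends $1,2,5$ while OPT sends $2,5,5$. Define the debt as the gain of OPT minus $\frac32$ times the gain of the algorithm. At the start of the three rounds the debt equals $0\cdot1$, $\frac14\cdot2$ and $\frac12\cdot5$, and the last round repays it. Our proof shows that the fractions $0,\frac14,\frac12$ control the debt on every $2$-bounded instance with three types, and likewise for every $K$.

### 1.1 Existing Results and Summary of Contributions

With unrestricted weights, the optimal deterministic ratio is $\Phi$. The lower bound is due to Hajek (2001). It was matched by Kesselman et al. (2004) on $2$-bounded instances and by Veselý et al. (2019) in general. For two known weights $1$ and $\alpha>1$, Englert and Westermann (2012) obtained the optimal ratio $\min\{\frac{1+\alpha}{\alpha},\frac{2\alpha}{1+\alpha}\}$, whose maximum is $\theta_2=\sqrt2$; see also Dürr and Kamali (2020). For general $K$, the only earlier proof of the upper bound $\theta_K$ that we know is that of Genalti et al. (2026). Table 1 compares it with ours.

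| Step | Genalti et al. (2026) | This paper |
|---|---|---|
| Bounding OPT | A strengthened OPT and a buffer-containment invariant, for two kinds of epoch | One exchange of two packets |
| Obtaining $\theta_K$ | Two linear programs in up to $2K$ variables, each with an extremal sequence and a minimality argument | Three one-line inequalities |
| Learning | A second pass through both kinds of epoch, then a sum of confidence widths | The sum of confidence widths |

*Table 1: The steps of the two proofs.*

- We prove a pathwise inequality that holds whenever the algorithm works with overestimates of the mean weights (Proposition 3.1). With exact weights, it says that the competitive ratio is $\theta_K$.
- We deduce the $\theta_K$-regret theorem of Genalti et al. (2026, Section 4.2), with explicit constants and against adaptive arrivals (Theorem 3.2).

The algorithm and its two guarantees belong to Genalti et al., who take the recurrence defining $\theta_K$ from Hajek's lower bound. Our charging rule is the usual one for threshold algorithms (Chin et al., 2006), and Genalti et al. use it for their $\Phi$-regret bound. Potential functions are common in packet scheduling (Chin et al., 2006; Veselý et al., 2019), and Levy et al. (2024) combine one with confidence bounds for paging. Optimism and the summation of confidence widths are standard (Auer et al., 2002; Lattimore and Szepesvári, 2020).

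Our contribution is the particular potential and the round-by-round proof that it allows. The only outside result we invoke is Hoeffding's inequality. We do not revisit the regret lower bound or the other algorithms of Genalti et al.

## 2 Setting and Technical Tools

Fix $K\ge2$ and a horizon $T$. A packet $p$ has an arrival round $r_p\in[T]$, a deadline $d_p\le T$ and a type in $[K]$. All instances are $2$-bounded, meaning that $d_p\in\{r_p,r_p+1\}$. A schedule sends at most one packet per round, and sends each packet $p$ at most once, in a round of $[r_p,d_p]$. The *buffer* $\mathcal B_t$ contains the packets with $r_p\le t\le d_p$ that the algorithm has not sent before round $t$.

**Competitive Ratio.** Type $i$ has mean weight $\mu_i\ge0$, and $w_p$ denotes the mean weight of packet $p$. Let $G_{\mathrm{OPT}}$ be the largest total mean weight of a schedule of the packets that arrive. When the weights are known and deterministic, an algorithm with gain $G_{\mathrm{ALG}}$ is $\alpha$-competitive if $G_{\mathrm{OPT}}\le\alpha G_{\mathrm{ALG}}$ on every instance.

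### 2.1 Learning the Weights

**$\alpha$-Regret.** In $K$-OPSD the weights are independent random variables in $[0,1]$, with an unknown distribution for each type. A weight is revealed only when its packet is sent. Arrivals may depend on the whole past, but not on unrevealed weights. We may therefore let the $n$-th packet of type $i$ that the algorithm sends have weight $X_{i,n}$, where $X_{i,1},X_{i,2},\dots$ are i.i.d. with mean $\mu_i$. The $\alpha$-regret is $\mathbb E[G_{\mathrm{OPT}}]-\alpha\,\mathbb E[G_{\mathrm{ALG}}]$.

**Confidence Bounds.** We use the same bounds as Genalti et al. Fix $\delta\in(0,1]$, and put $L=\ln(KT^2/\delta)$ and $\beta(n)=\sqrt{L/(2n)}$. Let $\widehat\mu_i(n)$ be the average of $X_{i,1},\dots,X_{i,n}$. The upper confidence bound (UCB) of type $i$ after $n$ observations is

$$U_i(0)=1,\qquad U_i(n)=\min\{U_i(n-1),\ \widehat\mu_i(n)+\beta(n)\}.$$

Hoeffding's inequality (Hoeffding, 1963) states that $\mathbb P(|\widehat\mu_i(n)-\mu_i|>\varepsilon)\le2e^{-2n\varepsilon^2}$ for all $n\ge1$ and $\varepsilon>0$.

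## 3 The Ratio $\theta_K$ in $2$-Bounded $K$-OPSD, One Round at a Time

### 3.1 A Pathwise Bound, without Learning

The ratio $\theta=\theta_K$ and the numbers $x_0,\dots,x_{K-1}$ are the positive solution of

$$
\begin{cases}
x_0=1,\quad x_1=\frac1{\theta-1},\\[2pt]
x_j=\frac{\theta+1}{\theta-1}\,(x_{j-1}-x_{j-2}), & 2\le j\le K-1,\\[2pt]
x_{K-1}=(\theta+1)\,x_{K-2}.
\end{cases}
\tag{1}
$$

For completeness, Lemma A.3 verifies the known facts that this solution exists, is unique and has $\sqrt2\le\theta_K<\Phi$. Define *thresholds* $\tau_j$ and *debt coefficients* $\gamma_j$ by

$$\tau_j=\frac{x_j}{x_{j+1}},\qquad \gamma_0=0,\qquad \gamma_{j+1}=\theta-(\theta+1)\tau_j\qquad(0\le j\le K-2).\tag{2}$$

Algorithm 1 gives each type $i$ an *index* $u(i)\ge0$, and each packet inherits the index of its type. Taking $u(i)=\mu_i$ gives the algorithm $\mathrm{ALG}^\theta$ of Genalti et al. Taking the current UCB of type $i$ gives their $\mathrm{ALG}^{\theta,U}$.

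> **Algorithm 1** (Genalti et al., 2026). Set $j\leftarrow0$. In each round $t\in[T]$:
>
> 1. If $j=0$, start a new *epoch* and recompute the indices.
> 2. Receive the new packets. Let $v_t$ and $b_t$ be the largest indices of packets in $\mathcal B_t$ with deadline $t$ and $t+1$, respectively. An empty maximum is $0$.
> 3. Apply the first rule whose condition holds.
>    - **(a)** If $b_t\le v_t$, send a packet with deadline $t$ and index $v_t$, if there is one. Set $j\leftarrow0$.
>    - **(b)** If $v_t<\tau_jb_t$, send a packet with deadline $t+1$ and index $b_t$. Set $j\leftarrow0$.
>    - **(c)** Otherwise, send a packet with deadline $t$ and index $v_t$. Set $j\leftarrow j+1$.

Lemma A.2 shows that $\tau_j$ is needed only for $j\le K-2$, so the algorithm is well defined.

The original presentation tests (b) first, with $\tau_{K-1}=1$, and computes $b_t$ without the types that also have an expiring packet. Neither difference changes a decision, because $\tau_j\le1$ (Lemma A.1) and such types have index at most $v_t$. We end the epoch when $v_t=b_t$, as the text and proofs of Genalti et al. do. Their pseudocode increments $j$ in that case, which would let tied UCBs push $j$ beyond the range where the thresholds are defined.

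Write $j_t$ for the value of $j$ at the start of round $t$. Let $p_t$ be the packet sent in that round and $g_t$ its index. In an idle round, put $g_t=w_{p_t}=0$.

**Proposition 3.1 (Pathwise Bound).** *In every run of Algorithm 1 in which $u(i)\ge\mu_i$ for all types and all rounds,*

$$G_{\mathrm{OPT}}\le\theta_K\sum_{t=1}^Tg_t.$$

*In particular, $\mathrm{ALG}^\theta$ is $\theta_K$-competitive.*

*Proof Idea.* The packets of OPT can be charged to rounds so that round $t$ receives at most $v_t$, $v_t+b_t$ or $b_t$ under rule (a), (b) or (c), respectively. The algorithm pays $\theta g_t$ in round $t$, and the potential $\gamma_{j_t}v_t$ covers what is still unpaid from earlier rounds. Appendix B contains the complete proof.

### 3.2 The $\theta_K$-Regret Bound, with Learning

**Theorem 3.2 ($\theta_K$-Regret of $\mathrm{ALG}^{\theta,U}$).** *On every $2$-bounded $K$-OPSD instance,*

$$\mathbb E[G_{\mathrm{OPT}}]\le\theta_K\,\mathbb E[G_{\mathrm{ALG}^{\theta,U}}]+\theta_K\Bigl(1+\sqrt{8\ln(KT^2/\delta)}\Bigr)\sqrt{KT}+2\delta.$$

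*For $\delta=1/T$, the $\theta_K$-regret is therefore $\widetilde{\mathcal O}(\sqrt{KT})$.*

*Proof Idea.* With high probability the UCBs overestimate the means, so Proposition 3.1 applies directly. The total excess of the indices $g_t$ over the means is a sum of confidence widths. Appendix B gives the calculation.

## 4 Final Remarks and Future Directions

**Where the potential comes from.** Identity (4) below can be written as $\gamma_{j+1}x_{j+1}-\gamma_jx_j=x_{j+1}-\theta x_j$. Hence $\gamma_jx_j=\sum_{i<j}(x_{i+1}-\theta x_i)$. This is the debt of an algorithm that has sent $x_0,\dots,x_{j-1}$ while OPT has sent $x_1,\dots,x_j$, as in the motivating example.

**No worst case has to be identified.** Genalti et al. evaluate each linear program at a point where the constraints are tight, and infer minimality from the signs of the objective coefficients. The constraints couple the variables, since lowering $v_t$ also lowers the upper limit on $b_t$, so the signs alone do not settle minimality. Our proof has no such step. It uses only the bounds $0\le\gamma_j\le\theta-1$ and two identities.

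**Freezing the UCBs is unnecessary.** Theorem 3.2 remains true if the UCBs are recomputed in every round. Under rule (c), the type attaining $b_t$ is not sampled, so its index is unchanged and (6) below still holds. The UCB of a type never increases, so the increasing chain in Lemma A.2 still consists of distinct types. The rest of the proof is the same.

### 4.1 Future Directions

Our charging step uses the fact that two packets with deadline $t+1$ that are available in round $t$ can be exchanged. It would be interesting to know whether a similar potential gives a ratio below $\Phi$ for $K$ types and longer deadlines.

## References

- Auer, P., Cesa-Bianchi, N., and Fischer, P. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.
- Chin, F. Y. L., Chrobak, M., Fung, S. P. Y., Jawor, W., Sgall, J., and Tichý, T. Online competitive algorithms for maximizing weighted throughput of unit jobs. *Journal of Discrete Algorithms*, 4(2):255–276, 2006.
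- Dürr, C. and Kamali, S. Randomized two-valued bounded delay online buffer management. arXiv:2004.14715, 2020.
- Englert, M. and Westermann, M. Considering suppressed packets improves buffer management in quality of service switches. *SIAM Journal on Computing*, 41(5):1166–1192, 2012.
- Genalti, G., Azize, A., and Perchet, V. Online packet scheduling with deadlines and learning. arXiv:2606.00835, 2026.
- Hajek, B. On the competitiveness of on-line scheduling of unit-length packets with hard deadlines in slotted time. In *Conference on Information Sciences and Systems*, 2001.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.
- Kesselman, A., Lotker, Z., Mansour, Y., Patt-Shamir, B., Schieber, B., and Sviridenko, M. Buffer overflow management in QoS switches. *SIAM Journal on Computing*, 33(3):563–583, 2004.
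- Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.
- Levy, O., Touitou, N., and Rosenberg, A. Online weighted paging with unknown weights. arXiv:2410.21266, 2024.
- Veselý, P., Chrobak, M., Jeż, Ł., and Sgall, J. A $\phi$-competitive algorithm for scheduling packets with deadlines. In *SODA*, pp. 123–142, 2019.

## A Technical Lemmas

**Lemma A.1 (Debt Coefficients).** *For $0\le j\le K-2$,*

$$(1+\gamma_j)\,\tau_j=\theta-1,\tag{3}$$

$$(\theta-\gamma_j)\,\tau_j=1-\gamma_{j+1}.\tag{4}$$

*Moreover, $\tau_j\le1$ and*

$$0=\gamma_0\le\gamma_1\le\dots\le\gamma_{K-1}=\theta-1.\tag{5}$$

*Proof.* For $j=0$, identity (3) is the first line of (1). For $j\ge1$, multiplying the recurrence for $x_{j+1}$ by $(\theta-1)/x_j$ gives

$$\frac{\theta-1}{\tau_j}=(\theta+1)(1-\tau_{j-1})=1+\gamma_j.$$

Subtracting (3) from the definition $(\theta+1)\tau_j=\theta-\gamma_{j+1}$ gives (4).

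The last line of (1) says that $\gamma_{K-1}=\theta-1$, which is positive because $x_1>0$. By (2) and (3), every $\gamma_j$ exceeds $-1$ and

$$\gamma_{j+1}=f_\theta(\gamma_j),\qquad\text{where }f_\theta(\gamma)=\theta-\frac{\theta^2-1}{1+\gamma}.$$

The map $f_\theta$ is increasing on $(-1,\infty)$, so the sequence $(\gamma_j)$ is monotone. It goes from $0$ to $\theta-1>0$, which proves (5). Finally, (4) and (5) give $\tau_j\le1$. $\square$

**Lemma A.2 (Indices Increase within an Epoch).** *If round $t$ uses rule (c), then $t<T$ and*

$$0<v_t<b_t\le v_{t+1}.\tag{6}$$

*Consequently, $j_t\le K-2$ whenever $v_t<b_t$, and $j_t\le K-1$ always. No type is sent twice in one epoch.*

*Proof.* Under rule (c) we have $b_t>v_t\ge\tau_{j_t}b_t$, so both $b_t$ and $v_t$ are positive. The packet attaining $b_t$ has deadline $t+1$ and stays in the buffer with the same index. This gives (6).

Suppose that $v_t<b_t$ and $j=j_t\ge1$. The preceding $j$ rounds used rule (c), so

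$$0<v_{t-j}<\dots<v_t<b_t.$$

These are the indices of $j+2$ distinct types, and thus $j\le K-2$. The same bound is trivial for $j=0$. The counter increases only when $v_t<b_t$, so it never exceeds $K-1$.

Every round has $g_t\ge v_t$, with equality under rule (c). By (6), the indices sent during an epoch are strictly increasing, so their types are distinct. $\square$

The next lemma only confirms that $\theta_K$ is well defined.

**Lemma A.3 (The Constant $\theta_K$).** *System (1) has exactly one positive solution, and $\sqrt2\le\theta_K<\Phi$.*

*Proof.* For $\theta\in[1,\Phi]$, the map $f_\theta$ sends $[0,\infty)$ into itself, since it is nondecreasing and $f_\theta(0)=1+\theta-\theta^2\ge0$. Let $\gamma_j(\theta)$ be its $j$-th iterate at $0$. The continuous function $\gamma_{K-1}(\theta)-(\theta-1)$ equals $1$ at $\theta=1$ and $1-\Phi$ at $\theta=\Phi$, so it has a root $\theta\in(1,\Phi)$. Put $x_0=1$ and $x_{j+1}=x_j(1+\gamma_j(\theta))/(\theta-1)$. Then (2), (3) and $\gamma_{K-1}=\theta-1$ hold, and reversing the computation in Lemma A.1 gives (1).

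Every positive solution has $\tau_0=\theta-1$ and $\tau_j=\frac{\theta-1}{\theta+1}\cdot\frac1{1-\tau_{j-1}}$, with both factors positive. Of two such solutions, the one with larger $\theta$ has larger $\tau_j$ for every $j$, by induction. This contradicts $\tau_{K-2}=1/(\theta+1)$, so the solution is unique. Finally, (5) gives $1+\theta-\theta^2=\gamma_1\le\theta-1$, that is, $\theta\ge\sqrt2$. $\square$

## B Omitted Proofs

### Proof of Proposition 3.1

Define

$$C_t=\begin{cases}v_t&\text{if round $t$ uses rule (a)},\\ v_t+b_t&\text{if round $t$ uses rule (b)},\\ b_t&\text{if round $t$ uses rule (c)}.\end{cases}$$

In each case $C_t\ge\max\{v_t,b_t\}$. We show that $G_{\mathrm{OPT}}\le\sum_tC_t\le\theta\sum_tg_t$.

**(1) Charging OPT to rounds.** Among the optimal schedules, choose one that sends the same packet as the algorithm in as many rounds as possible. Let $q_t$ be its packet in round $t$, if any. Charge $q_t$ to round $t$ if $q_t\in\mathcal B_t$. Otherwise the algorithm has already sent $q_t$, necessarily in round $t-1$ under rule (b), and we charge it to round $t-1$.

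Every packet charged to round $t$ belongs to $\mathcal B_t$, and its mean weight is at most its index in that round. A round charged with a single packet therefore receives at most $\max\{v_t,b_t\}\le C_t$.

If round $t$ is charged with two packets, then it uses rule (b), and the packets are $q_t$ and $q_{t+1}=p_t$. Suppose $q_t$ had deadline $t+1$. Exchanging $q_t$ and $q_{t+1}$ would then keep the schedule feasible and optimal, create an agreement with the algorithm in round $t$, and destroy none. This contradicts our choice. So $q_t$ has deadline $t$, and the round receives at most $v_t+b_t=C_t$.

**(2) Paying the charges.** Define the potential $F_t=\gamma_{j_t}v_t$ for $t\in[T]$, and put $F_{T+1}=0$. Then $F_1=0$, and $F_t\ge0$ by (5). We claim that every round satisfies

$$C_t+F_t\le\theta g_t+F_{t+1}.\tag{7}$$

Abbreviate $j=j_t$, $v=v_t$ and $b=b_t$.

*Rule (a).* Here $g_t=v$, and (5) gives

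$$C_t+F_t=(1+\gamma_j)v\le\theta v.$$

*Rule (b).* Here $g_t=b$ and $v<\tau_jb$, and (3) gives

$$C_t+F_t=b+(1+\gamma_j)v\le b+(1+\gamma_j)\tau_jb=\theta b.$$

*Rule (c).* Here $g_t=v$ and $v\ge\tau_jb$. Both $\theta-\gamma_j$ and $\gamma_{j+1}$ are nonnegative by (5), so (4) and (6) give

$$C_t+F_t-\theta v=b-(\theta-\gamma_j)v\le b-(\theta-\gamma_j)\tau_jb=\gamma_{j+1}b\le\gamma_{j+1}v_{t+1}=F_{t+1}.$$

This proves (7), and summing it over $t$ gives $\sum_tC_t\le\theta\sum_tg_t$. For $\mathrm{ALG}^\theta$ we have $g_t=w_{p_t}$, so $\sum_tg_t$ is its gain. $\square$

### Proof of Theorem 3.2

Let $W=\sum_tw_{p_t}$. Each packet is chosen before its weight is revealed, so $\mathbb E[W]=\mathbb E[G_{\mathrm{ALG}^{\theta,U}}]$.

Let $\mathcal E$ be the event that $|\widehat\mu_i(n)-\mu_i|\le\beta(n)$ for all $i\in[K]$ and $n\in[T]$. By Hoeffding's inequality and a union bound,

$$\mathbb P(\mathcal E^c)\le2KTe^{-L}=2\delta/T.$$

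On $\mathcal E$ we have $\mu_i\le U_i(0)=1$, and $\mu_i\le U_i(n)\le\mu_i+2\beta(n)$ for $n\in[T]$. In particular, Proposition 3.1 applies.

By Lemma A.2, no type is sent twice between two updates of the indices. Hence the $(n+1)$-st packet of type $i$ that the algorithm sends has index $U_i(n)$. Let $n_i$ be the total number of packets of type $i$ that it sends. On $\mathcal E$,

$$
\begin{aligned}
G_{\mathrm{OPT}}-\theta W
&\le\theta\sum_{t=1}^T(g_t-w_{p_t})
\le\theta\sum_{i:\,n_i\ge1}\Bigl(1+\sum_{n=1}^{n_i-1}\sqrt{2L/n}\Bigr)\\
&\le\theta\bigl(1+\sqrt{8L}\bigr)\sum_{i=1}^K\sqrt{n_i}
\le\theta\bigl(1+\sqrt{8L}\bigr)\sqrt{KT}.
\end{aligned}
$$

The last two steps use $\sum_{n\le m}n^{-1/2}\le2\sqrt m$ and the Cauchy–Schwarz inequality with $\sum_in_i\le T$.

On $\mathcal E^c$ we have $G_{\mathrm{OPT}}-\theta W\le T$, which contributes at most $2\delta$ to the expectation. Taking expectations proves the theorem. $\square$
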